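# Polynomial Farkas–Minkowski Systems and Convex Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets that can be described by a Farkas–Minkowski system whose coefficients are polynomials on a cube. They are exactly the nonempty closed convex semialgebraic sets. In $\mathbb R^n$, a cube of dimension $n$ always suffices, and this dimension cannot be lowered. The degree can be bounded in terms of $n$ and the complexity of the set, and the system can be taken canonically closed when the set has interior points. In particular, each of these sets is the inverse image, under an affine map, of the cone of nonnegative forms of some degree in $n+1$ variables.

## 1. Introduction

Let $\{a_t'x\ge\beta_t,\ t\in T\}$ be a consistent system in $\mathbb R^n$, $n\ge1$. We say that it *represents* its solution set $S$. It is a *Farkas–Minkowski* (F-M) system if each linear inequality valid on $S$ is already implied by finitely many of its members. It is *canonically closed* (CC) if some point satisfies all its inequalities strictly and the vectors $(a_t,\beta_t)$, after positive rescaling, form a compact set.

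We write $\langle F\rangle$ for the convex hull of a set $F$ and $K(F)$ for the convex cone it generates. The *moment cone* of the system is $M=K\{(a_t,\beta_t),\ t\in T\}$, and we put
$$C(S)=\{(a,\beta)\in\mathbb R^{n+1}: a'x\ge\beta\text{ for all }x\in S\}.$$
Two results of Goberna, López and Pastor [9, Theorem 2.1 and Corollary 3.1.1] will be used.

(A) $C(S)$ is the closure of the convex cone generated by $M$ and $(0,-1)$.

(B) The system is F-M if $M$ is closed, and also if it is CC.

The system is *polynomial with $m$ parameters* if $T\subset\mathbb R^m$ and $a_t,\beta_t$ are polynomials in $t$. A semialgebraic set has *complexity at most $s$* if it is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$.

It is observed in [9] that every closed convex set has an F-M representation. The index set there is $C(S)$ itself, so it is as complicated as $S$. That paper also ends with a polynomial system on an interval which is not F-M, and whose multipliers fail. This suggests the following question.

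*Which sets have an F-M representation that is polynomial on a cube, and how many parameters are needed?*

Theorem 3.2 shows that every nonempty closed convex semialgebraic set in $\mathbb R^n$ has one with $n$ parameters. Section 4 shows that $n$ is optimal, and determines the least number for each individual set up to one unit.

The closest earlier work concerns one parameter and does not impose the F-M property. Jaume and Puente [12] found obstructions to analytic representation on an interval. Goberna, Hernández and Todorov gave sufficient conditions for polynomial or analytic representation [7], and separated the two classes of sets [8]. To our knowledge, the characterization given here is new even without the F-M requirement.

## 2. Polynomial Images of a Cube

In this section $R$ is a real closed field. Fields other than $\mathbb R$ are needed only for the degree bound. A semialgebraic set is called compact if it is closed and bounded. Continuous semialgebraic maps preserve compactness [2, Theorem 2.5.8].

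A *variety* $Z$ is a reduced closed subscheme of an affine space $\mathbb A^k$ over $R$, possibly reducible. Its coordinate ring is $R[Z]$ and its set of $R$-points is $Z(R)$. *Smooth* means smooth at all points, including those with coordinates in $R(\sqrt{-1})$.

The first lemma is an algebraic form of Hironaka's uniformization theorem (cf. [1]). The second is the usual generic projection.

**Lemma 2.1.** *Let $F\subset R^N$ be a compact semialgebraic set of dimension at most $e$. There are a smooth variety $Z$ of pure dimension $e$, with $Z(R)$ compact, and a morphism $\pi:Z\to\mathbb A^N$ such that $\pi(Z(R))=F$.*

*Proof.* The sets admitting such a pair $(Z,\pi)$ are closed under finite unions and polynomial images. By the finiteness theorem [2, Theorem 2.7.2], $F$ is a finite union of sets $\{g_1\ge0,\dots,g_k\ge0\}$. Each is the projection of the compact algebraic set $\{(x,z):z_i^2=g_i(x),\ i\le k\}$, which has the same dimension. Passing to Zariski closures, it suffices to treat $X(R)$, where $X$ is a variety, $\dim X\le e$, and $X(R)$ is compact.

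We use induction on $\dim X$, and may suppose $X$ irreducible. By resolution of singularities [11], there is a smooth irreducible closed $Z_0\subset X\times\mathbb P^k$ whose projection to $X$ is an isomorphism over a dense open subset $X_0$.

Remove from $Z_0$ the locus $\sum u_i^2=0$, where the $u_i$ are the coordinates of $\mathbb P^k$. No $R$-point is lost. The functions $u_iu_j/\sum u_l^2$, together with the coordinates of $X$, embed what remains as a smooth variety with compact set of $R$-points. The image of this set lies between $X_0(R)$ and $X(R)$. Taking the product with a sphere raises the dimension to $e$. Finally, the induction hypothesis applies to $X\setminus X_0$. □

**Lemma 2.2.** *Let $Z$ be a smooth variety of pure dimension $e$ and let $z\in Z(R)$. There are a finite morphism $y:Z\to\mathbb A^e$, a function $\theta\in R[Z]$ and a polynomial $D$ such that*
$$D(y(z))\ne0,\qquad D(y)\,R[Z]\subset R[y,\theta].$$

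*Proof.* Take for $y$ a generic linear projection defined over $R$. It is finite by Noether normalization. The linear space $y=y(z)$ meets $Z$ transversally: at $z$ by genericity, and elsewhere by Bertini's theorem. Hence the fibre through $z$ is reduced.

A linear form $\theta$ that separates the geometric points of this fibre generates its coordinate algebra. The finite $R[y]$-module $R[Z]/R[y,\theta]$ therefore vanishes modulo the maximal ideal of $y(z)$. Nakayama's lemma gives $D$. □

The next step joins these local descriptions into a single smooth hypersurface, without increasing the dimension.

**Theorem 2.3.** *Let $F\subset R^N$ be a nonempty compact semialgebraic set of dimension $e$. There are a polynomial $P$ on $R^{e+1}$, polynomial maps $V:R^{e+1}\to R^{e+1}$ and $\pi:R^{e+1}\to R^N$, and a cube $J\subset R^{e+1}$ such that, with $H=\{t\in R^{e+1}:P(t)=0\}$:*

(I) *$V'\nabla P-1$ is a polynomial multiple of $P$;*

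(II) *$\pi(H)=\pi(H\cap J)=F$.*

*Proof.* Take $Z$ and $\pi$ from Lemma 2.1, and apply Lemma 2.2 at every point of $Z(R)$. By Hilbert's basis theorem we can retain finitely many triples $(y^i,\theta_i,D_i)$, $i=1,\dots,s$, such that the functions $D_i(y^i)$ have no common zero on $Z(R)$. Let $\eta>0$ be the minimum of $\max_i|D_i(y^i)|$ on $Z(R)$. The compact sets
$$Z_i=\{z\in Z(R):|D_i(y^i(z))|\ge\eta\}$$
cover $Z(R)$. Put $\Delta_i=y^i(Z_i)$.

(i) We first move the sets $\Delta_i$ apart. Choose $v\in R^e$ at which the leading forms of all the $D_j$ are nonzero, and put $b_i=i\lambda v$. For $i\ne j$ and $p\in\Delta_i$, the expression $D_j(p+b_i-b_j)$ is a polynomial in $\lambda$. Its leading coefficient is nonzero and independent of $p$, and its other coefficients are bounded. Fix $\lambda$ so large that none of these expressions vanishes. With $\Delta=\bigcup_i(\Delta_i+b_i)$ we obtain
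$$D_j(p-b_j)\ne0\qquad\text{for all }p\in\Delta,\quad j=1,\dots,s.\tag{1}$$

(ii) Let $Z^*$ be the disjoint union of $s$ copies of $Z$. Define a finite morphism $y:Z^*\to\mathbb A^e$ by $y=y^j+b_j$ on the $j$-th copy, and write $A=R[y]$.

Each $\theta_j$ is integral over $A$, and $\Delta$ is bounded. Hence there is $\rho>0$ such that $|\theta_j|<\rho$ at all geometric points of the $j$-th copy lying over $\Delta$, for every $j$. Define $\theta\in R[Z^*]$ by $\theta=\theta_j+2j\rho$ on the $j$-th copy. Over $\Delta$, the function $\theta$ does not vanish, and its values on different copies are different.

Let $p\in\Delta$. By (1), $\theta$ generates the algebra of the fibre over $p$ in each copy. Its minimal polynomials in these algebras are pairwise coprime. By the Chinese remainder theorem, $\theta$ generates the algebra of the whole fibre.

Nakayama's lemma now shows that the annihilator of the finite $A$-module $R[Z^*]/A[\theta]$ has no zero in $\Delta$. Let $D\in A$ be the sum of the squares of a finite set of generators of this ideal. Then
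$$D\ne0\text{ on }\Delta,\qquad D\,R[Z^*]\subset A[\theta].\tag{2}$$

(iii) Let $W$ be the open subset of $Z^*$ on which $D\theta\ne0$, and put $\zeta=1/(D\theta)$. We claim that $R[W]=A[\zeta]$.

First, $\theta^{-1}=D\zeta\in A[\zeta]$. Next, an integral equation $\theta^k+c_1\theta^{k-1}+\dots+c_k=0$ over $A$ gives
$$\theta=-(c_1+c_2\theta^{-1}+\dots+c_k\theta^{1-k})\in A[\zeta].$$
Thus $D^{-1}=\theta\zeta\in A[\zeta]$, and (2) proves the claim.

Consequently $(y,\zeta)$ identifies $W$ with a smooth closed subscheme of $\mathbb A^{e+1}$ of pure dimension $e$. Its ideal is generated by one polynomial $P$. By smoothness, $P$ and its partial derivatives generate the unit ideal, which is (I).

On each copy we have the morphism $\pi$. By the claim, its restriction to $W$ is given by polynomials in $(y,\zeta)$, and we keep the name $\pi$ for these. Then $\pi(H)\subset F$. The set $Z_i$, taken in the $i$-th copy, lies over $\Delta$ and hence in $W$. These $s$ compact sets together map onto $F$, and any cube $J$ containing their images under $(y,\zeta)$ satisfies (II). □

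Motzkin [14] showed that semialgebraic subsets of $\mathbb R^N$ are projections of algebraic subsets of $\mathbb R^{N+1}$. Here it is essential that $H$ is smooth and that its dimension is that of $F$.

We now remove the equation $P(t)=0$ by a penalty. As in Fletcher's differentiable exact penalty function [6], a first-order correction makes a quadratic penalty exact.

**Theorem 2.4.** *Let $F\subset\mathbb R^N$ be a nonempty compact semialgebraic set of dimension $e$, and let $I=[0,1]^{e+1}$.*

(I) *There is a polynomial map $\phi$ such that $F\subset\phi(I)\subset\langle F\rangle$.*

(II) *The same inclusions hold for a map $\phi=g/w$, where $g$ is a polynomial map, $w$ is a polynomial positive on $I$, and both degrees are bounded by a computable function of $N$ and the complexity of $F$.*

*Proof.* We may suppose that $F$ has more than one point. Working in its affine hull, we may also suppose that $0$ is interior to $\langle F\rangle$. Let $\kappa$ be the gauge of $\langle F\rangle$. Take $P,V,\pi,J$ from Theorem 2.3. An affine change of parameters allows us to replace $I$ by $J$.

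Consider the Newton step
$$\nu(t)=t-P(t)V(t).$$
It fixes every point of $H$. By Taylor's formula, $P\circ\nu\equiv P(1-V'\nabla P)$ modulo $P^2$. Hence $P\circ\nu$ is a multiple of $P^2$.

The set $H$ is nonempty and $\nabla P\ne0$ on it. Therefore $d(u,H)\le\gamma_1|P(u)|$ on the compact set $\nu(J)$, for some constant $\gamma_1$. This follows from the implicit function theorem near $H$, and from compactness elsewhere. Thus
$$d(\nu(t),H)\le\gamma_2P(t)^2,\qquad t\in J.$$
The function $\kappa\circ\pi$ is Lipschitz on bounded sets and is at most $1$ on $H$. It follows that, for some $\gamma>0$,
$$\kappa\big(\pi(\nu(t))\big)\le1+\gamma P(t)^2,\qquad t\in J.\tag{3}$$

To prove (I), choose $U>\max_JP^2$ and an integer $k\ge\gamma U$. On $J$,
$$0\le(1-P^2/U)^k\le\exp(-\gamma P^2)\le(1+\gamma P^2)^{-1}.$$
By (3), the polynomial map $\phi=(1-P^2/U)^k\,(\pi\circ\nu)$ sends $J$ into $\langle F\rangle$. It equals $\pi$ on $H$, so its image contains $F$.

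For (II) use instead
$$\phi=\frac{\pi\circ\nu}{1+\gamma P^2},$$
which satisfies the same inclusions. This second construction works over every real closed field. Indeed, Theorem 2.3 holds there. Once the complexity of $F$ and the degrees of $P,V,\pi$ are fixed, the passage from that theorem to (3) is a first-order statement, so it transfers by Tarski's principle.

Now fix $N$, $e$ and one of the finitely many formulas of a given complexity. Let $F_\xi$ be the set it defines with coefficient vector $\xi$. Let $\Phi_\delta(\xi)$ be the assertion:

> If $F_\xi$ is nonempty, compact and of dimension $e$, then there are $g,w$ of degree at most $\delta$, with $w>0$ on $I$, such that $F_\xi\subset(g/w)(I)\subset\langle F_\xi\rangle$.

By Carathéodory's theorem and the definability of dimension, this is a first-order formula. Also, $\Phi_\delta$ implies $\Phi_{\delta+1}$. We have shown that every $\xi$, over every real closed field, satisfies some $\Phi_\delta$. The compactness theorem of first-order logic gives one $\delta$ that works for all $\xi$. It can be found by deciding the sentences $\forall\xi\,\Phi_\delta(\xi)$ in turn. □

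The correction $\nu$ cannot be omitted. For the unit circle, the map $t/(1+\gamma(|t|^2-1)^2)$ leaves the unit disc when $|t|$ is slightly larger than $1$, however large $\gamma$ is.

Taking $F$ convex gives the following by-product.

**Corollary 2.4.1.** *Every nonempty compact convex semialgebraic set of dimension $d$ is a polynomial image of $[0,1]^{d+1}$.* □

Fernando and Ueno [5] obtained polytopes and several other families of sets as polynomial images of balls, in many cases with the optimal number $d$ of variables. Carbone and Fernando [4] characterized the images of balls under the larger class of Nash maps.

## 3. Polynomial Systems of Farkas–Minkowski

Let $C\subset\mathbb R^{n+1}$ be a closed convex semialgebraic cone. Put
$$L=C\cap(-C),\qquad C_0=C\cap L^\perp,$$
so that $C=L+C_0$ and $C_0$ is pointed. Choose a linear form $\ell$ that is positive on $C_0\setminus\{0\}$. Let $B$ be the compact convex set $\{c\in C_0:\ell(c)=1\}$, and let $E$ be its set of extreme points.

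The set $E$ is semialgebraic, and its dimension does not depend on $\ell$. We denote this dimension by $e(C)$, with $e(C)=0$ if $E$ is empty. Since $\dim B\le n$, and $E$ lies in the relative boundary of $B$ unless $B$ is a point,
$$0\le e(C)\le n-1.$$
For a nonempty closed convex semialgebraic set $S$ we write $e(S)=e(C(S))$. If $S$ is a convex body with $0$ in its interior, this is the dimension of the set of extreme points of the polar body.

**Theorem 3.1.** *For every closed convex semialgebraic cone $C\subset\mathbb R^{n+1}$ there is a polynomial map $c$ such that*
$$C=K\{c(t),\ t\in[0,1]^{e(C)+1}\}.$$
*Its degree is bounded by a computable function of $n$ and the complexity of $C$. If $C$ is pointed and nonzero, $c$ has no zero on the cube.*

*Proof.* The case $C=\{0\}$ is trivial. Otherwise let $v_1,\dots,v_k$ be a basis of $L$, and put
$$F=\overline E\cup\{\pm v_1,\dots,\pm v_k\}.$$
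This is a compact semialgebraic subset of $C$ of dimension $e(C)$. Since $B=\langle E\rangle$, we have $K(F)=C$. By quantifier elimination, the complexity of $F$ is bounded computably in terms of $n$ and the complexity of $C$.

Take $g$ and $w$ from Theorem 2.4(II), and let $c=g$. The values of $c$ on the cube lie in $C$ and include a positive multiple of every point of $F$. Hence they generate $C$. If $L=\{0\}$, then $\langle F\rangle=B$, and $\ell(c(t))=w(t)>0$. □

**Theorem 3.2.** *For a nonempty closed convex set $S\subset\mathbb R^n$, the following are equivalent:*

(i) *$S$ is semialgebraic;*

(ii) *$S$ has a polynomial representation on some cube;*

(iii) *$S$ has a polynomial F-M representation on $[0,1]^n$.*

*When they hold, $S$ has a polynomial representation on $[0,1]^{e(S)+1}$ whose moment cone is exactly $C(S)$. Its degree is bounded by a computable function of $n$ and the complexity of $S$. If $S$ has interior points, this representation is CC.*

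*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by the Tarski–Seidenberg theorem.

Assume (i). The cone $C(S)$ is closed and semialgebraic, with complexity bounded computably in terms of $n$ and the complexity of $S$. Apply Theorem 3.1 to it and write $c(t)=(a_t,\beta_t)$. The moment cone of the resulting system is $C(S)$. The system represents $S$, because $S$ is the intersection of the closed half-spaces containing it. It is F-M by (B). Since $e(S)+1\le n$, adding idle parameters gives (iii).

Finally, let $x^0$ be an interior point of $S$. The form $(a,\beta)\mapsto a'x^0-\beta$ is positive on $C(S)\setminus\{0\}$. Thus $C(S)$ is pointed, $c$ has no zero on the cube, and $a_t'x^0>\beta_t$ for all $t$. The coefficient vectors form a compact set, so the system is CC. □

If $x^0$ is interior to $S$, we may take $\ell(a,\beta)=a'x^0-\beta$ and use part (I) of Theorem 2.4. This gives a polynomial CC representation with $a_t'x^0-\beta_t\equiv1$. We claim no degree bound for this normalized form.

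**Corollary 3.2.1.** (I) *For every nonempty closed convex semialgebraic set $S\subset\mathbb R^n$ there are forms $p_0,\dots,p_n$ in $n+1$ variables, of a common even degree, such that*
$$S=\{x:\ p_0(u)+x_1p_1(u)+\dots+x_np_n(u)\ge0\ \text{ for all }u\in\mathbb R^{n+1}\}.$$
*If $S$ has interior points, this pencil can be chosen to contain a positive definite form.*

(II) *Every closed convex semialgebraic cone in $\mathbb R^{n+1}$ is, for some $d$, a linear image of the cone of sums of $2d$-th powers of linear forms in $n+1$ variables.*

*Proof.* The function $s\mapsto4ns/(1+ns)^2$ maps $[0,1]$ into $[0,1]$, and $[0,1/n]$ onto $[0,1]$. Hence
$$t_i=\frac{4n\,u_i^2\,|u|^2}{(|u|^2+nu_i^2)^2},\qquad i=1,\dots,n,$$
maps the set of nonzero $u=(u_0,\dots,u_n)$ onto $[0,1]^n$.

Substitute this in the map $c$ of Theorem 3.1, and multiply by a sufficiently large power of $\prod_i(|u|^2+nu_i^2)^2$. We obtain a homogeneous polynomial map $\tilde c(u)$, of even degree $2d$, that generates the same cone. For the cone $C(S)$ this gives (I).

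For (II), note that the coefficients of $(u'z)^{2d}$, as a form in $z$, are positive multiples of all the monomials of degree $2d$ in $u$. So there is a linear map sending $(u'z)^{2d}$ to $\tilde c(u)$ for every $u$. □

Pencils of quadratic forms describe only spectrahedra. Even their projections do not exhaust the convex semialgebraic sets, as Scheiderer proved [16]. Reformulations with higher-degree cones that use additional decision variables are known; see Peña, Vera and Zuluaga [15]. Part (I) uses no additional decision variables.

## 4. The Number of Parameters

The following lower bound requires neither the F-M property nor a particular index set. An irreducible complex variety is *unirational* if it is the image of a dominant rational map from an affine space. We keep the notation of Section 3 for the cone $C(S)$.

**Theorem 4.1.** *Suppose that a nonempty closed convex semialgebraic set $S$ is represented by a polynomial system with index set $T\subset\mathbb R^m$. Then $m\ge e(S)$. If $m=e(S)\ge1$, then all points of $E$, with at most one exception, lie on an irreducible unirational variety of dimension $m$.*

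*Proof.* Let $c(t)$ and $c_*$ be the orthogonal projections of $(a_t,\beta_t)$ and $(0,-1)$ onto $L^\perp$. They belong to $C_0$, and $c_*\ne0$. By (A), they generate a dense subcone of $C_0$.

If $c$ vanishes on $T$, then $B$ is a point and $e(S)=0$. Otherwise, consider the rational map $\psi=c/\ell(c)$. Let $G\subset B$ be the closure of
$$\{\psi(t):t\in T,\ c(t)\ne0\}\cup\{c_*/\ell(c_*)\}.$$
Since $G$ is compact and $\ell=1$ on it, $K(G)$ is closed. Hence $K(G)=C_0$ and $\langle G\rangle=B$. It follows that $E\subset G$.

Thus $E$, apart from the point $c_*/\ell(c_*)$, lies in the Zariski closure of the image of $\psi$ on $\mathbb C^m$. That closure is irreducible, unirational, and of dimension at most $m$. Both assertions follow. □

Li and Shu [13] use a similar count of the extreme points of the polar to bound the size of a linear matrix inequality.

**Corollary 4.1.1.** (I) *For a nonempty closed convex semialgebraic set $S$, the least dimension of a cube carrying a polynomial F-M representation of $S$ is $e(S)$ or $e(S)+1$.*

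(II) *Every consistent polynomial system with semialgebraic index set $T\subset\mathbb R^m$ has the same solutions as a polynomial F-M system on $[0,1]^{m+1}$.*

*Proof.* Combine Theorems 3.2 and 4.1. In (II), the solution set $S$ is semialgebraic and $e(S)\le m$. □

Both values in (I) occur. For the Euclidean unit ball with $n\ge2$, we have $e(S)=n-1$. Put
$$u(t)=\frac{(2t,\ 1-|t|^2)}{1+|t|^2},\qquad v(t)=2u_n(t)\,u(t)-(0,\dots,0,1).$$
Then $v$ maps $[-1,1]^{n-1}$ onto the unit sphere. Clearing denominators in $v(t)'x\le1$ gives a polynomial CC representation with $n-1$ parameters. The next example requires the larger value.

**Example 4.2.** Let $n\ge2$, let $q$ be an integer with $2q>n$, and put
$$S_{n,q}=\{x\in\mathbb R^n:x_1^{2q}+\dots+x_n^{2q}\le1\}.$$
*Every polynomial representation of $S_{n,q}$ has at least $n$ parameters.*

The body is smooth, so its polar is strictly convex. Thus $E$ corresponds to the set of all its tangent hyperplanes, and $e(S_{n,q})=n-1$. These hyperplanes are Zariski dense in the dual variety $X^\vee$ of the smooth hypersurface
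$$X:\ x_1^{2q}+\dots+x_n^{2q}=x_0^{2q}$$
in complex projective $n$-space.

If $n-1$ parameters sufficed, $X^\vee$ would be unirational by Theorem 4.1. Both $X$ and $X^\vee$ are hypersurfaces, so they are birational by the reflexivity theorem [10, Lecture 15]. But $X$ has degree at least $n+1$, and therefore carries a nonzero regular $(n-1)$-form. A smooth projective unirational variety has no such form. This is a contradiction.

For this set, an optimal representation is supplied by the linearization used in [9, Section 5]. With $f(x)=\sum x_i^{2q}-1$, the system
$$\{f(y)+\nabla f(y)'(x-y)\le0,\ y\in[-1,1]^n\}$$
is polynomial and CC. Theorem 3.2 attains the same number of parameters when no description by convex polynomials is available.

For $n=1$, a bounded interval cannot be represented by a single inequality. Hence the dimension $n$ in Theorem 3.2 is optimal for every $n$. The number $n+1$ of variables in Corollary 3.2.1(I) is also optimal, since a pencil of forms in $n$ variables dehomogenizes to a system with $n-1$ parameters.

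## 5. Polynomial Systems in Semi-Infinite Programming

Consider the minimization of a function $\varphi$ subject to differentiable constraints $f_t(x)\le0$, $t\in T$. Following [9], a feasible point $\bar x$ is *regular* if two conditions hold:

- the inequalities $\nabla f_t(\bar x)'h\le0$, for the active indices $t$, describe the tangent cone of the feasible set at $\bar x$;
- the gradients of the active constraints generate a closed cone.

For convex constraints, the *qualification Q* of [9] says that the system of all their linearizations is F-M. For linear constraints it is the F-M property itself.

**Theorem 5.1.** *Every nonempty closed convex semialgebraic set $S\subset\mathbb R^n$ is the feasible set of constraints $f_t(x)=\beta_t-a_t'x\le0$, polynomial in $t\in[0,1]^n$, with the following properties.*

(I) *Q holds, and every feasible point is regular.*

(II) *Whenever $\alpha=\inf_S c'x$ is finite, there are finitely many indices $t_i$ and multipliers $\lambda_i\ge0$ with $\sum\lambda_ia_{t_i}=c$ and $\sum\lambda_i\beta_{t_i}=\alpha$.*

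(III) *Whenever a convex function $\varphi:\mathbb R^n\to\mathbb R$ attains its minimum over $S$ at $\bar x$, there are finitely many active indices $t_i$ and multipliers $\lambda_i\ge0$ with $\sum\lambda_ia_{t_i}\in\partial\varphi(\bar x)$.*

*Proof.* Take the system of Theorem 3.2. It is F-M, so Q holds. Since $(c,\alpha)\in C(S)=M$, (II) follows.

Let $-c$ be normal to $S$ at $\bar x$, so that $\alpha=c'\bar x$. Then (II) gives $\sum\lambda_i(a_{t_i}'\bar x-\beta_{t_i})=0$. Hence every index with a positive multiplier is active. The active gradients therefore generate the whole normal cone at $\bar x$. That cone is closed and its polar is the tangent cone, so $\bar x$ is regular.

Finally, at a minimum point of $\varphi$ there is a subgradient whose negative is normal to $S$. This gives (III). □

Bolte, Hochart and Pauwels [3] obtain qualification conditions for semialgebraic programs by perturbing the constraints. In Theorem 5.1 the feasible set is unchanged, and it may be unbounded or have empty interior.

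**Example 5.2.** The last counterexample of [9] minimizes $x_1+x_2^2$ subject to $tx_1+t^2x_2\le0$, $t\in[-1,1]$. The feasible set is $S=\{(0,x_2):x_2\le0\}$, and there are no multipliers at the optimal point $0$. Here $e(S)=0$, so one parameter suffices for an F-M representation. Such a representation is
$$tx_1+(1-t^2)x_2\le0,\qquad t\in[-1,1],$$
whose gradients generate a closed half-plane. The multiplier $1$ at $t=-1$ now satisfies the Kuhn–Tucker condition.

In the worst case, nonlinear constraints can save at most one parameter.

**Theorem 5.3.** *Let $n\ge3$, let $q$ be an integer with $2q\ge n$, and let*
$$S=\{x\in\mathbb R^n:\|(x_1,\dots,x_{n-1})\|_{2q}\le x_n\}.$$
*Suppose that $S=\{x:f_t(x)\le0,\ t\in T\}$, where $T\subset\mathbb R^m$ and $f_t(x)$ is polynomial in $(x,t)$. If the origin is regular, then $m\ge n-1$. This applies in particular when the $f_t$ are convex and Q holds.*

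*Proof.* The tangent cone of $S$ at the origin is $S$ itself. By regularity, it is represented by the inequalities $\nabla f_t(0)'h\le0$ for the active indices $t$. Setting $h_n=1$ gives a polynomial representation of $S_{n-1,q}$ with $m$ parameters. Example 4.2 yields $m\ge n-1$.

If the $f_t$ are convex and Q holds, apply the saddle point theorem [9, Theorem 5.2] to linear objectives. It expresses each normal vector at the origin as a nonnegative combination of active gradients. Hence the origin is regular. □

We do not know whether convex polynomial constraints satisfying Q can describe every nonempty closed convex semialgebraic set with $n-1$ parameters.

## References

1. E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS*, 67, 5–42 (1988).
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
3. J. Bolte, A. Hochart, and E. Pauwels, Qualification conditions in semi-algebraic programming, arXiv:1705.08219 (2017).
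4. A. Carbone and J. F. Fernando, Surjective Nash maps between semialgebraic sets, *Adv. Math.*, 438 (2024).
5. J. F. Fernando and C. Ueno, On polynomial images of a closed ball, *J. Math. Soc. Japan*, 75, 679–733 (2023).
6. R. Fletcher, A class of methods for nonlinear programming with termination and convergence properties, in: *Integer and Nonlinear Programming*, ed. by J. Abadie, North-Holland, Amsterdam, 1970.
7. M. A. Goberna, L. Hernández, and M. I. Todorov, On linear inequality systems with smooth coefficients, *J. Optim. Theory Appl.*, 124, 363–386 (2005).
8. M. A. Goberna, L. Hernández, and M. I. Todorov, Separating the solution sets of analytical and polynomial systems, *TOP*, 13, 321–329 (2005).
9. M. A. Goberna, M. A. López, and J. Pastor, Farkas–Minkowski systems in semi-infinite programming, *Appl. Math. Optim.*, 7, 295–308 (1981).
10. J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.
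11. H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II, *Ann. of Math.*, 79, 109–326 (1964).
12. D. Jaume and R. Puente, Representability of convex sets by analytical linear inequality systems, *Linear Algebra Appl.*, 380, 135–150 (2004).
13. G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089 (2026).
14. T. S. Motzkin, The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension, in: *Inequalities II*, 251–254, Academic Press, New York, 1970.
15. J. Peña, J. C. Vera, and L. F. Zuluaga, Completely positive reformulations for polynomial optimization, *Math. Program.*, 151, 405–431 (2015).
16. C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.*, 2, 26–44 (2018).
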